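\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\lfloor m/2\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The spectral gap of the cyclic-order graph\\ from the Haldane--Shastry chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The semidefinite bounds on the crossing number of $K_{m,n}$ are built from the graph $\Gamma_m$ of cyclic orders of $m$ elements under adjacent swaps. Brosch and Polak block-diagonalized these programs and found by experiment that one small block, indexed by $(m-2,1,1)$, gives almost the whole bound. We ask whether this block also carries the spectral gap of $\Gamma_m$, and prove that it does. For all $m\geq4$, the two smallest distinct positive Laplacian eigenvalues of $\Gamma_m$ are $8\sin^2(\pi/m)$ and $8\sin^2(\pi/(m-1))$, with eigenspaces the Specht modules $S^{(m-2,1,1)}$ and $S^{(m-2,2)}$. This determines the spectral gap of adjacent swaps on coloured necklaces and bracelets.

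We also obtain a version of Aldous' spectral gap theorem modulo rotation. If the swap rate depends only on distance, and the rate times the squared chord length is nonincreasing, then the gap on cyclic orders is exactly twice the gap of a single particle. Among rates that decay as a power of the chord length, the exponent two is the exact threshold. The proofs use operator inequalities that compare these Laplacians with the Haldane--Shastry Hamiltonian.

\section{Introduction}

Let $Z_m$ be the set of the $(m-1)!$ cyclic orders of $[m]:=\{1,\ldots,m\}$, regarded as $m$-cycles in $S_m$. In Woodall's \emph{cyclic-order graph} $\Gamma_m$, two cyclic orders are adjacent if they differ by a swap of two consecutive elements~\cite{woodall}. The graph comes from the study of crossing numbers: the distance from $\sigma$ to $\tau^{-1}$ is the least number of crossings in a drawing of $K_{m,2}$ whose two vertices of degree $m$ have rotations $\sigma$ and $\tau$. De Klerk et al.~\cite{klerk} used these distances in a semidefinite lower bound on the crossing number of $K_{m,n}$.

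The group $S_m\times\{\pm1\}$ acts on $\Gamma_m$ by relabelling and reversal, so invariant matrices split into blocks indexed by a partition of $m$ and a sign. Brosch and Polak~\cite{BP} made this decomposition explicit. In their computations, very little of the bound was lost when only the block with partition $(m-2,1,1)$ and sign $-1$ was required to be positive semidefinite. We call it the \emph{special block}. A proof of Zarankiewicz's formula for the crossing number has since been announced~\cite{openai}, but their observation raises a question about the graph itself. Does the special block contain the smallest positive Laplacian eigenvalue, or \emph{spectral gap}, of $\Gamma_m$? We prove that it does, and we find the next eigenvalue as well.

\begin{theorem}\label{thm:main}
For all $m\geq4$, the two smallest distinct positive Laplacian eigenvalues of $\Gamma_m$ are
\[
8\sin^2\frac{\pi}{m}\qquad\text{and}\qquad 8\sin^2\frac{\pi}{m-1}.
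\]
The first eigenspace is one copy of $S^{(m-2,1,1)}$, on which reversal acts as $-1$. The second is one copy of $S^{(m-2,2)}$, on which reversal acts as $+1$. Every other positive eigenvalue exceeds $(140m-350)/m^3$.
\end{theorem}

The best earlier lower bound on the gap that we know of is $4\sin^2(\pi/m)$. It follows from Aldous' spectral gap conjecture, proved by Caputo, Liggett and Richthammer~\cite{CLR}: swapping labels along the edges of a weighted graph has the same spectral gap as the random walk of one label. That gap is attained in the module $S^{(m-1,1)}$, which does not occur in $\C^{Z_m}$. So their theorem does not say where the gap lies once rotations are factored out.

Our second result answers this for a family of weighted swaps. A \emph{weight function} is a nonzero vector $w=(w_1,\ldots,w_{m-1})$ of nonnegative reals with $w_d=w_{m-d}$. Indices are read modulo $m$. Let $L(w)$ be the Laplacian on $Z_m$ in which the swap of two elements that are $d$ steps apart has weight $w_d$. A single label walks on a weighted circulant graph, with Laplacian eigenvalues
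\begin{equation}\label{eq:gamma}
\gamma_j(w):=2\sum_{d=1}^{m-1}w_d\sin^2\frac{\pi jd}{m}\qquad(j=0,\ldots,m-1)
\end{equation}
and spectral gap $\gamma(w):=\min_{j\neq0}\gamma_j(w)$.

\begin{theorem}\label{thm:weights}
Let $m\geq4$, let $w$ be a weight function with $w_1\geq\ldots\geq w_{\half}$, and put $u_d:=w_d\sin^2(\pi d/m)$.
\begin{enumerate}
\item[(i)] If $u_1\geq\ldots\geq u_{\half}$, then the spectral gap of $L(w)$ equals $2\gamma(w)$ and is attained in the special block. Unless $u$ is constant, the eigenspace is the first eigenspace of Theorem~\ref{thm:main}.
\item[(ii)] If $u_1\leq\ldots\leq u_{\half}$ and $u$ is not constant, then the spectral gap of $L(w)$ is smaller than $2\gamma(w)$ and is not attained in the special block.
\end{enumerate}
\end{theorem}

The two numbers in Theorem~\ref{thm:main} are easily seen to be eigenvalues, and they are familiar as two-magnon energies of periodic spin chains at momentum zero, see~\cite{beisert,MZ}. The content of the theorem is that no other block reaches as low. For open spin chains, statements of this type follow from the ordering of energy levels proved by Nachtergaele, Spitzer and Starr~\cite{NSS}, but that ordering can fail on rings~\cite{SST,HST}. Another standard tool is comparison with swaps on the complete graph, as in~\cite{AK,DSC,RR}. In the block $(m-3,3)$, routing each swap along a shortest arc gives the lower bound $(72+o(1))/m^2$, which falls short of $8\pi^2/m^2$.

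We compare instead with the weights $w_d=1/\sin^2(\pi d/m)$, which lie on the boundary between the two cases of Theorem~\ref{thm:weights}. They define the spin chain of Haldane~\cite{haldane} and Shastry~\cite{shastry}, whose spectrum is known~\cite{BGHP,HHTBP}. In particular, the case of constant $u$ is not new. The argument has three steps. We first show that the Haldane--Shastry operator is large on the complement of an explicit space of dimension $(m-1)(m-2)$. We then transfer this bound to $L(w)$, using the three-point case of the octopus inequality of~\cite{CLR}. This limits the number of small eigenvalues. Finally, we find exactly that many small eigenvalues among functions of two labels. A comparison that loses a constant factor thus gives an exact answer for every $m\geq 4$.

Among related results, the diameter of $\Gamma_m$ is $\lfloor(m-1)^2/4\rfloor$, see Adin, Alon and Roichman~\cite{AAR}. Defant~\cite{defant} proved cutoff for adjacent swaps on a cycle without the quotient by rotation. Spectral gaps governed by modules other than $S^{(m-1,1)}$ also appear in the work of Parzanchevski and Puder~\cite{PP} on Cayley graphs of $S_m$.

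\subsection{Outline of the paper}
Section~\ref{sec:derived} applies the two theorems to necklaces, bracelets and power-law weights. Section~\ref{sec:reduction} reduces the bottom of the spectrum to two blocks and proves Theorem~\ref{thm:main}. Section~\ref{sec:weights} proves Theorem~\ref{thm:weights}. Each proof needs one inequality for a trigonometric sum, and these are verified in Section~\ref{sec:computation}. We assume $m\geq4$ throughout.

\section{Derived spectral gaps}\label{sec:derived}

Let $\mu=(\mu_1\geq\ldots\geq\mu_h)$ be a partition of $m$. A \emph{necklace} of content $\mu$ is a circular arrangement with $\mu_i$ beads of colour $i$, taken up to rotation. A \emph{bracelet} is taken up to reflection as well. Consider the Markov chain that swaps each pair of neighbouring beads at rate one. It has only one state if $\mu_1\geq m-1$. In the remaining cases its gap hardly depends on $\mu$.

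\begin{corollary}\label{cor:necklaces}
Suppose that $\mu_1\leq m-2$. The spectral gap on necklaces of content $\mu$ is $8\sin^2(\pi/m)$ if $h\geq3$, and $8\sin^2(\pi/(m-1))$ if $h=2$. The spectral gap on bracelets of content $\mu$ is $8\sin^2(\pi/(m-1))$.
\end{corollary}
\begin{proof}
Functions on necklaces are the functions on $Z_m$ fixed by the Young subgroup $S_\mu$. The generator of the chain is the restriction of minus the Laplacian of $\Gamma_m$. By Young's rule, $S^\lambda$ has a nonzero $S_\mu$-fixed vector if and only if $\lambda$ dominates $\mu$. For $\lambda=(m-2,1,1)$ this means $h\geq3$, and for $\lambda=(m-2,2)$ it means $\mu_1\leq m-2$. Functions on bracelets are also fixed by reversal, which excludes the first eigenspace of Theorem~\ref{thm:main} and retains the second.
\end{proof}

For $h=2$, the corollary gives the least positive energy at momentum zero of the spin-$\frac12$ ferromagnetic Heisenberg ring with $k$ reversed spins. It is the same for all $2\leq k\leq m-2$.

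\begin{corollary}\label{cor:power}
Let $p\geq0$ and $w_d=(\sin(\pi d/m))^{-p}$. The special block carries the spectral gap of $L(w)$ if and only if $p\geq2$. In that case the gap is $4\sum_{d=1}^{m-1}(\sin(\pi d/m))^{2-p}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:weights} with $u_d=(\sin(\pi d/m))^{2-p}$. We have $\gamma(w)=\gamma_1(w)$ by Lemma~\ref{lem:oneparticle} below.
\end{proof}

\section{Reducing the problem to two blocks}\label{sec:reduction}

A \emph{placement} is a bijection $x:[m]\to\Z/m\Z$, where $x_a$ is the position of the label $a$. Cyclic orders are placements up to adding a constant. So we identify $\C^{Z_m}$ with the space of rotation-invariant functions of a placement, with the standard inner product. The group $S_m$ permutes the labels, and reversal is $x\mapsto-x$. We write $\one$ for the constant function and $A\preceq B$ if $B-A$ is positive semidefinite. For $d\in\Z/m\Z$, let $|d|$ be the cyclic distance from $d$ to $0$, and put
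\[
s_d:=\sin^2(\pi d/m).
\]

For distinct positions $i,j$, let $P_{ij}$ be the operator on functions of a placement that exchanges the labels in these positions, and let $E_{ij}:=I-P_{ij}\succeq0$. Then
\[
L(w)=\frac12\sum_{d=1}^{m-1}w_dH_d,\qquad\text{where}\quad H_d:=\sum_{i\in\Z/m\Z}E_{i,i+d}=H_{-d}.
\]
The $H_d$ commute with rotation, relabelling and reversal, and we regard them as operators on $\C^{Z_m}$. The Laplacian of $\Gamma_m$ is $H_1$. Summing over labels instead of positions gives
\begin{equation}\label{eq:labels}
(L(w)F)(x)=\sum_{a<b}w_{x_a-x_b}\bigl(F(x)-F(x\circ(a\,b))\bigr).
\end{equation}

\subsection{Preliminaries on representation theory}

We use the permutation modules $M^\nu$ and the Specht modules $S^\lambda$ of $S_m$, see~\cite{sagan}. By Young's rule, every constituent $S^\lambda$ of $M^\nu$ has $\lambda$ dominating $\nu$. We also need the decompositions
\begin{equation}\label{eq:pairs}
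\textstyle\bigwedge^2\C^m\cong S^{(m-1,1)}\oplus S^{(m-2,1,1)},\qquad M^{(m-2,2)}\cong M^{(m-1,1)}\oplus S^{(m-2,2)}.
\end{equation}
The first summands are spanned by the vectors $\sum_{b\neq a}\delta_a\wedge\delta_b$ and $\sum_{b\neq a}\{a,b\}$, respectively, where $a\in[m]$ and the $\delta_a$ are the unit vectors. The second summands have dimensions $(m-1)(m-2)/2$ and $m(m-3)/2$.

The sum of all transpositions acts on $S^\lambda$ as the sum of the contents of the boxes of $\lambda$, which is $\sum_i\binom{\lambda_i}{2}-\sum_i(i-1)\lambda_i$, see~\cite{DS}. So $T:=\sum_{a<b}(I-(a\,b))$ acts on $S^\lambda$ as the scalar
\[
\tau(\lambda):=\sum_{i<j}\bigl(\lambda_i\lambda_j+\min(\lambda_i,\lambda_j)\bigr).
\]
Moving a box to a higher row increases its content, and hence decreases $\tau$. It follows that
\begin{equation}\label{eq:casimir}
\text{every eigenvalue of $T$ on a quotient of $M^\nu$ is at most $\tau(\nu)$.}
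\end{equation}
By~\eqref{eq:labels}, $T$ acts on $\C^{Z_m}$ as $L(w)$ with all $w_d=1$.

\subsection{The blocks $(m-2,1,1)$ and $(m-2,2)$}

Let $g$ be a function on the nonzero residues modulo $m$. For $a\neq b$ define $g_{ab}\in\C^{Z_m}$ by $g_{ab}(x):=g(x_a-x_b)$, and let $V(g)$ be the span of all $g_{ab}$. Let $\mathcal G^-$ be the space of odd functions $g$, and $\mathcal G^+$ the space of even functions $g$ with sum zero. Given a weight function $w$, define the symmetric operator $R=R(w)$ by
\begin{equation}\label{eq:R}
(Rg)(y):=2\sum_{y'\neq0,y}w_{y-y'}\bigl(g(y)-g(y')\bigr)+w_y\bigl(g(y)-g(-y)\bigr).
\end{equation}
It preserves $\mathcal G^-$ and $\mathcal G^+$. We will often use the function
\[
c(y):=\cos\frac{2\pi y}{m}+\frac1{m-1},
\]
which is a nonzero element of $\mathcal G^+$.

\begin{proposition}\label{prop:two}
Let $w$ be a weight function, let $u_y:=w_ys_y$, and let $\bar u$ be the mean of $u_1,\ldots,u_{m-1}$.
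\begin{enumerate}
\item[(i)] We have $L(w)g_{ab}=(Rg)_{ab}$ for all $g$ and all $a\neq b$.
\item[(ii)] If $0\neq g\in\mathcal G^-$, then $V(g)\cong S^{(m-2,1,1)}$. If $0\neq g\in\mathcal G^+$, then $V(g)\cong S^{(m-2,2)}$. Reversal acts on these spaces as $-1$ and $+1$, respectively.
\item[(iii)] The eigenvalues of $L(w)$ in the special block are $2\gamma_j(w)$ for $1\leq j<m/2$. They belong to the eigenfunctions $y\mapsto\sin(2\pi jy/m)$ of $R$.
\item[(iv)] We have $Rc=2\gamma_1(w)\,c+4(u-\bar u)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $y=x_a-x_b$. For each $y'\neq0,y$, one swap of $a$ with a third label changes $y$ into $y'$, and so does one swap of $b$ with a third label. Both have weight $w_{y-y'}$. The swap of $a$ with $b$ has weight $w_y$ and changes $y$ into $-y$. The other swaps fix $y$.

(ii) The space $V(g)$ is a nonzero quotient of the corresponding module in~\eqref{eq:pairs}. The first summand maps to zero, since $\sum_{b\neq a}g_{ab}=\sum_yg(y)=0$. Reversal replaces $g(y)$ by $g(-y)$.

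(iii) Extend an odd function $g$ by $g(0):=0$. The last term of~\eqref{eq:R} becomes $2w_y(g(y)-g(0))$, so $R$ acts as twice the Laplacian of the circulant graph. The sines therefore form an eigenbasis of $\mathcal G^-$ with the stated eigenvalues. By~(ii), sending $g$ to the map $\delta_a\wedge\delta_b\mapsto g_{ab}$ embeds $\mathcal G^-$ in $\operatorname{Hom}_{S_m}(S^{(m-2,1,1)},\C^{Z_m})$. The latter space has dimension $\lfloor(m-1)/2\rfloor$ by~\cite[Proposition~4.1]{BP}, and so does $\mathcal G^-$. Hence we have found the whole block.

(iv) The function $y\mapsto\cos(2\pi y/m)$ on $\Z/m\Z$ is an eigenfunction of the circulant Laplacian with eigenvalue $\gamma_1(w)$. Removing the term $y'=0$ gives
\[
(Rc)(y)=2\gamma_1(w)\cos\frac{2\pi y}m-2w_y\Bigl(\cos\frac{2\pi y}m-1\Bigr)=2\gamma_1(w)\cos\frac{2\pi y}m+4u_y.
\]
Now use $2\gamma_1(w)=4(m-1)\bar u$, which follows from~\eqref{eq:gamma}.
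\end{proof}

Let $W^-$ be the space $V(g)$ for $g(y)=\sin(2\pi y/m)$, and define
\[
W:=\C\one\oplus W^-\oplus V(c),\qquad\text{so that}\quad\dim W=(m-1)(m-2).
\]
The space $W$ need not be invariant under $L(w)$. We use it to count eigenvalues.

\begin{lemma}\label{lem:count}
Suppose that $\langle F,L(w)F\rangle\geq\theta\|F\|^2$ for all $F\in W^\perp$. Suppose also that $R$ has an eigenfunction $g\in\mathcal G^+$ with eigenvalue $\rho$, where $2\gamma_1(w)\leq\rho<\theta$. Then the eigenvectors of $L(w)$ with eigenvalue below $\theta$ span $\C\one\oplus W^-\oplus V(g)$. The eigenvalues on these summands are $0$, $2\gamma_1(w)$ and $\rho$.
\end{lemma}
\begin{proof}
The span of these eigenvectors meets $W^\perp$ trivially, so its dimension is at most $\dim W$. By Proposition~\ref{prop:two} it contains the given direct sum, which has dimension $\dim W$.
\end{proof}

\subsection{The inverse-square weights}

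Let $K$ be the operator $L(w)$ with $w_d=1/s_d$. Up to normalization, this is the Haldane--Shastry Hamiltonian. We derive the part of its known spectral theory that we need, by a triangularity argument of the kind introduced by Sutherland~\cite{sutherland}.

Put $z_a:=\exp(2\pi\mathrm{i}x_a/m)$ and $\Lambda:=\{\xi\in\Z^m\mid\sum_a\xi_a=0\}$. The monomials $z^\xi:=\prod_az_a^{\xi_a}$ with $\xi\in\Lambda$ are rotation-invariant. Their span is an algebra that contains $\one$ and separates the points of $Z_m$, so it is all of $\C^{Z_m}$. Note that $W$ is spanned by $\one$ and the monomials $z_a/z_b$. Define
\[
e(\xi):=\sum_{a<b}|\xi_a-\xi_b|,
\]
where the bars denote the ordinary absolute value.

\begin{lemma}\label{lem:triangular}
For $\xi\in\Lambda$, the function $Kz^\xi-2e(\xi)z^\xi$ is a linear combination of monomials $z^{\xi'}$ with $\xi'\in\Lambda$ and $\|\xi'\|_2<\|\xi\|_2$.
\end{lemma}
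\begin{proof}
Name the labels of a pair $\{a,b\}$ so that $r:=\xi_a-\xi_b\geq0$, and put $v:=z_b/z_a$. Then $1/s_{x_a-x_b}=-4v/(1-v)^2$, and swapping $a$ and $b$ multiplies $z^\xi$ by $v^r$. So the pair contributes to~\eqref{eq:labels} the monomial $z^\xi$ times
\begin{equation}\label{eq:identity}
\frac{-4v(1-v^r)}{(1-v)^2}=2r+4\sum_{l=1}^{r-1}(r-l)v^l-2r\,\frac{1+v}{1-v}.
\end{equation}
To check this identity, multiply by $1-v$: both sides become $-4(v+\ldots+v^r)$. The last terms of~\eqref{eq:identity}, summed over all pairs, give
\[
-2\sum_{a<b}(\xi_a-\xi_b)\frac{z_a+z_b}{z_a-z_b}=-2\sum_a\xi_a\sum_{b\neq a}\frac{1+z_b/z_a}{1-z_b/z_a}.
\]
Each inner sum vanishes, because $z_b/z_a$ runs over the $m$-th roots of unity other than $1$, and $(1+v)/(1-v)$ changes sign under $v\mapsto1/v$. The terms $2r$ add up to $2e(\xi)$. Finally, $v^lz^\xi$ has exponent $\xi-l\delta_a+l\delta_b$, whose squared norm is $\|\xi\|_2^2-2l(r-l)$.
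\end{proof}

\begin{proposition}\label{prop:HS}
The operators $K$ and $T$ preserve $W^\perp$, and on this space
\[
K\succeq8(m-2)I\qquad\text{and}\qquad K-T\succeq(4m-10)I.
\]
\end{proposition}
\begin{proof}
List the $S_m$-orbits $O_0,O_1,\ldots$ of $\Lambda$ in order of nondecreasing norm. Thus $O_0=\{0\}$, and $O_1$ consists of the vectors $\delta_a-\delta_b$. Let $\mathcal F_k$ be the span of the $z^\xi$ with $\xi\in O_0\cup\ldots\cup O_k$. Then $\mathcal F_1=W$, and $\mathcal F_k=\C^{Z_m}$ for large $k$. Each $\mathcal F_k$ is invariant under $S_m$, hence under $T$, and under $K$ by Lemma~\ref{lem:triangular}. As $K$ and $K-T$ are self-adjoint, they preserve $W^\perp$, and their eigenvalues there are their eigenvalues on the quotients $\mathcal F_k/\mathcal F_{k-1}$ with $k\geq2$.

Fix $k\geq2$ and $\xi\in O_k$. For $i\in\Z$, let $\nu_i$ be the number of entries of $\xi$ equal to $i$. On $\mathcal F_k/\mathcal F_{k-1}$, the operator $K$ is the scalar $2e(\xi)=2\sum_{i<j}(j-i)\nu_i\nu_j$. Moreover, this space is a quotient of the permutation module whose parts are the nonzero $\nu_i$. By~\eqref{eq:casimir}, the eigenvalues of $K-T$ on it are at least
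\begin{equation}\label{eq:eprime}
e'(\xi):=\sum_{i<j}\Bigl(\bigl(2(j-i)-1\bigr)\nu_i\nu_j-\min(\nu_i,\nu_j)\Bigr).
\end{equation}
It remains to prove that $e(\xi)\geq4m-8$ and $e'(\xi)\geq4m-10$.

Let $\xi$ have $n_+$ positive and $n_-$ negative entries, and put $n:=n_++n_-=m-\nu_0$. Let $t$ be the sum of the positive entries, so that the negative entries sum to $-t$. Then $n_\pm\leq t$, and $t\geq2$ because $k\geq2$.

Pairs of entries of opposite sign contribute $tn$ to $e(\xi)$, and pairs with one zero entry contribute $2t\nu_0\geq4\nu_0$. Since $n\leq2t$, we get
\[
e(\xi)\geq4m-(4-t)n\geq4m-8.
\]

For $e'(\xi)$, suppose first that $n=2t$. Then $\nu_1=\nu_{-1}=t$ and $\nu_0=m-2t$, so
\[
e'(\xi)=3t^2-t+2t\nu_0-2\min(t,\nu_0)\geq3t^2-3t+4\nu_0=4m+3t^2-11t\geq4m-10.
\]
Now suppose that $n\leq2t-1$. All terms of~\eqref{eq:eprime} are nonnegative. Those with $i<0<j$ sum to at least $2tn-2n_+n_-\geq tn$. Those with $i=0$ or $j=0$ sum to at least $(4t-n)\nu_0-n\geq4\nu_0-n$. Hence $e'(\xi)\geq4m-(5-t)n$. The product $(5-t)n$ is at most $9$, $10$, $7$ for $t=2,3,4$, respectively, and at most $0$ for $t\geq5$.
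\end{proof}

\subsection{The comparison with $\Gamma_m$}

The next lemma bounds a long swap by short ones. Its case $\ell=1$ is a form of the moving particle lemma, cf.~\cite{chen}.

\begin{lemma}\label{lem:series}
For $1\leq\ell<n\leq m-1$ we have $\displaystyle H_n\preceq\frac{n^2}{\ell}\sum_{d=1}^{\ell}\frac{H_d}{d^2}$.
\end{lemma}
\begin{proof}
For distinct positions $i,j,k$ and $d,d'>0$, the three-point case of the octopus inequality~\cite{CLR} states that
\begin{equation}\label{eq:series}
\frac{E_{ik}}{d+d'}\preceq\frac{E_{ij}}{d}+\frac{E_{jk}}{d'}.
\end{equation}
To see this, it suffices to check the sign representation and the three-dimensional permutation representation of $S_3$, since together they contain all irreducible ones. In the first, each $E$ acts as $2$. In the second, $\langle f,E_{ij}f\rangle=|f_i-f_j|^2$, and~\eqref{eq:series} is the Cauchy--Schwarz inequality.

Fix $F\in\C^{Z_m}$, and put $a_d:=\langle F,H_dF\rangle/d$ and $b_k:=\sum_{d=1}^ka_d/d$. Summing~\eqref{eq:series} over the triples $(i,i+d,i+d+d')$ gives $a_{d+d'}\leq a_d+a_{d'}$ for $d+d'\leq m-1$. A well-known induction for subadditive sequences now shows that $a_k\leq b_k$:
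\[
kb_k=\sum_{d=1}^ka_d+\sum_{d=1}^{k-1}b_d\geq a_k+\sum_{d=1}^{k-1}(a_d+a_{k-d})\geq ka_k.
\]
For $k\geq2$, the inequality $a_k\leq b_k$ can be rewritten as $a_k/k\leq b_{k-1}/(k-1)$. So the averages $b_k/k$ are nonincreasing, and $a_n/n\leq b_{n-1}/(n-1)\leq b_\ell/\ell$. This is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $w_1=w_{m-1}=1$ and all other $w_d=0$, so that $L(w)=H_1$ and $2\gamma_1(w)=8\sin^2(\pi/m)$. On even functions, $R$ is twice the Laplacian of the path with vertices $1,\ldots,m-1$. Hence
\[
g(y):=\cos\frac{(2y-1)\pi}{m-1}\qquad(y=1,\ldots,m-1)
\]
is an eigenfunction in $\mathcal G^+$, with eigenvalue $\rho:=8\sin^2(\pi/(m-1))>2\gamma_1(w)$. If $m=4$, then $\C\one\oplus W^-\oplus V(g)$ has dimension $6=|Z_4|$, and we are done.

Let $m\geq5$. Lemma~\ref{lem:series} gives $H_d\preceq d^2H_1$, and $1/s_d-1=\cot^2(\pi d/m)$. Therefore
\begin{equation}\label{eq:D}
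K-T=\sum_{1\leq d<m/2}\cot^2\frac{\pi d}m\,H_d\preceq D_mH_1,\qquad\text{where}\quad D_m:=\sum_{1\leq d<m/2}d^2\cot^2\frac{\pi d}m.
\end{equation}
By Proposition~\ref{prop:HS}, we have $\langle F,H_1F\rangle\geq\theta\|F\|^2$ on $W^\perp$, with $\theta:=(4m-10)/D_m$. Lemma~\ref{lem:D} below shows that $\theta>\rho$ and $\theta>(140m-350)/m^3$. The theorem follows from Lemma~\ref{lem:count} and Proposition~\ref{prop:two}(ii).
\end{proof}

\section{The weighted Laplacians $L(w)$}\label{sec:weights}

We start with a standard fact about a single particle.

\begin{lemma}\label{lem:oneparticle}
If $w_1\geq\ldots\geq w_{\half}$, then $\gamma(w)=\gamma_1(w)$.
\end{lemma}
\begin{proof}
By linearity, it suffices to prove $\gamma_j\geq\gamma_1$ for $j\neq0$ when $w$ is the indicator function of $|d|\leq\ell$. If $\ell=\half$, then all these $\gamma_j$ equal $m$. Otherwise $\gamma_j=2\ell+1-\sum_{d=-\ell}^{\ell}\zeta^{jd}$, where $\zeta:=\exp(2\pi\mathrm{i}/m)$. Put $k:=\min(2\ell+1,m-2\ell-1)\leq m/2$. The last sum has the same modulus as a sum of $k$ consecutive powers of $\zeta^j$. Deleting full periods leaves a sum of $k'\leq k$ distinct $m$-th roots of unity. Such a sum has the largest modulus when the roots are consecutive, as one sees by projecting onto its direction. So the modulus is at most $\sin(\pi k'/m)/\sin(\pi/m)\leq\sin(\pi k/m)/\sin(\pi/m)$. This last number is the value of the sum for $j=1$.
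\end{proof}

The weight functions in Theorem~\ref{thm:weights}(i) are the nonzero nonnegative combinations of
\[
w^{(\ell)}_d:=\begin{cases}1/s_d&\text{if }|d|\leq\ell,\\0&\text{otherwise,}\end{cases}\qquad\ell=1,\ldots,\half.
\]
Put $K_\ell:=L(w^{(\ell)})$. Then $K_1=H_1/s_1$ and $K_{\half}=K$. For $\ell<\half$ we have $K_\ell=\sum_{d=1}^\ell H_d/s_d$ and $2\gamma_1(w^{(\ell)})=8\ell$. For intermediate $\ell$ we have no explicit even eigenfunction, but we can locate an eigenvalue closely enough.

\begin{lemma}\label{lem:window}
If $1\leq\ell<\half$, then $R(w^{(\ell)})$ has an eigenvalue in $(8\ell,8\ell+4]$ on $\mathcal G^+$.
\end{lemma}
\begin{proof}
Let $A:=R(w^{(\ell)})-8\ell I$, acting on $\mathcal G^+$, and let $n:=m-1-2\ell\geq1$. Here $u$ is the indicator function of $|y|\leq\ell$, and $Ac=4(u-\bar u)$ by Proposition~\ref{prop:two}(iv). Hence
\[
\|Ac\|^2=\frac{32\ell n}{m-1},\qquad
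\langle c,Ac\rangle=4\sum_{0<|y|\leq\ell}c(y)=4\left(\frac{\sin(\pi n/m)}{\sin(\pi/m)}-\frac n{m-1}\right).
\]
Euler's product for the sine can be written as
\[
\frac{\sin\pi t}{\pi t(1-t)}=\prod_{j\geq1}\Bigl(1+\frac{t(1-t)}{j(j+1)}\Bigr)\qquad(0<t<1),
\]
which increases with $t(1-t)$. Comparing $t=n/m$ with $t=1/m$ gives $\sin(\pi n/m)/\sin(\pi/m)\geq n(m-n)/(m-1)$. So $\langle c,Ac\rangle\geq8\ell n/(m-1)$, that is,
\[
\langle c,A(A-4I)c\rangle\leq0.
\]
Suppose that $A$ has no eigenvalue in $(0,4]$. Then $A(A-4I)$ is positive semidefinite and has the same kernel as $A$. This forces $Ac=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:rays}
For $1\leq\ell\leq\half$, the operator $K_\ell-2\gamma_1(w^{(\ell)})I$ is positive semidefinite on $\one^\perp$. Its kernel is $W^-$ if $\ell<\half$, and $W^-\oplus V(c)$ if $\ell=\half$.
\end{proposition}
\begin{proof}
The case $\ell=1$ was shown in the proof of Theorem~\ref{thm:main}. If $\ell=\half$, then $u$ is constant, so $c$ is an eigenfunction of $R$ with eigenvalue $2\gamma_1(w^{(\ell)})=4(m-1)<8(m-2)$. Now Proposition~\ref{prop:HS} and Lemma~\ref{lem:count} give the result.

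Let $2\leq\ell<\half$, so that $m\geq6$. Since $s_d\leq d^2s_1$, Lemma~\ref{lem:series} gives $H_n\preceq(|n|^2s_1/\ell)K_\ell$ whenever $|n|>\ell$. Define
\begin{equation}\label{eq:C}
r_n:=\frac{|n|^2s_1}{s_n}\geq1\qquad\text{and}\qquad C_m:=4+\sum_{n=3}^{m-3}r_n.
\end{equation}
Then
\[
K=K_\ell+\frac12\sum_{\ell<n<m-\ell}\frac{H_n}{s_n}\preceq\frac1{2\ell}\Bigl(2\ell+\sum_{\ell<n<m-\ell}r_n\Bigr)K_\ell\preceq\frac{C_m}{2\ell}K_\ell.
\]
By Proposition~\ref{prop:HS}, we have $\langle F,K_\ell F\rangle\geq\theta\|F\|^2$ on $W^\perp$, with $\theta:=16\ell(m-2)/C_m$. Lemma~\ref{lem:C} below gives $\theta>10\ell\geq8\ell+4$. So Lemma~\ref{lem:count} applies with the eigenvalue $\rho>8\ell$ from Lemma~\ref{lem:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
In both parts $w_1>0$, so the kernel of $L(w)$ is $\C\one$. By Lemma~\ref{lem:oneparticle} and Proposition~\ref{prop:two}(iii), the smallest eigenvalue in the special block is $2\gamma_1(w)=2\gamma(w)$.

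(i) Write $w=\sum_\ell t_\ell w^{(\ell)}$, where $t_\ell:=u_\ell-u_{\ell+1}\geq0$ for $\ell<\half$ and $t_{\half}:=u_{\half}\geq0$. Then
\[
L(w)-2\gamma_1(w)I=\sum_\ell t_\ell\bigl(K_\ell-2\gamma_1(w^{(\ell)})I\bigr).
\]
By Proposition~\ref{prop:rays}, this operator is positive semidefinite on $\one^\perp$ and vanishes on $W^-$. If $u$ is not constant, then $t_\ell>0$ for some $\ell<\half$, so the kernel is exactly $W^-$.

(ii) The value $c(y)$ strictly decreases with $|y|$, while $u_y$ is nondecreasing in $|y|$ and not constant. By Proposition~\ref{prop:two}(iv),
\[
\langle c,(R-2\gamma_1(w)I)c\rangle=\frac2{m-1}\sum_{y,y'\neq0}\bigl(c(y)-c(y')\bigr)(u_y-u_{y'})<0.
\]
So $R$ has an eigenfunction $g\in\mathcal G^+$ with eigenvalue below $2\gamma_1(w)$. The operator $L(w)$ has the same eigenvalue on $V(g)\subseteq\one^\perp$.
\end{proof}

\begin{remark}
In case (ii), the proof shows that the block $(m-2,2)$ reaches lower than the special block. It does not show that this block carries the gap. We leave open whether, for every weight function with $w_1>0$, the gap of $L(w)$ is attained in one of these two blocks. We also draw no conclusion about how close the one-block relaxation of~\cite{BP} is to the full semidefinite bound.
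\end{remark}

\section{Computation}\label{sec:computation}

It remains to estimate the sums $D_m$ from~\eqref{eq:D} and $C_m$ from~\eqref{eq:C}. For small $m$ we evaluate them directly, in Table~\ref{tab:small}. For larger $m$ we use the classical integral
\begin{equation}\label{eq:integral}
\int_0^{\pi/2}\frac{t^2}{\sin^2t}\,dt=\pi\ln2.
\end{equation}

\begin{table}[ht]\centering\small
\begin{tabular}{rrrrr}\toprule
$m$&$8D_m\sin^2\frac{\pi}{m-1}$&$4m-10$&$C_m$&$\frac85(m-2)$\\\midrule
5&9.27&10&&\\
6&11.98&14&6.25&6.4\\
7&14.65&18&7.57&8.0\\
8&17.13&22&9.44&9.6\\
9&&&10.67&11.2\\
10&&&12.40&12.8\\
11&&&13.63&14.4\\
12&&&15.28&16.0\\\bottomrule
\end{tabular}
\caption{The small cases of Lemmas~\ref{lem:D} and~\ref{lem:C}. The second and fourth columns are rounded up.}\label{tab:small}
\end{table}

\subsection{Verifying the bound on $D_m$}

\begin{lemma}\label{lem:D}
For $m\geq5$ we have $D_m<m^3/35$ and $8D_m\sin^2(\pi/(m-1))<4m-10$.
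\end{lemma}
\begin{proof}
The function $t\cot t$ is nonnegative and decreasing on $(0,\pi/2]$. By~\eqref{eq:integral},
\[
D_m\leq\frac{m^3}{\pi^3}\int_0^{\pi/2}t^2\cot^2t\,dt=\Bigl(\frac{\ln2}{\pi^2}-\frac1{24}\Bigr)m^3<0.02857\,m^3<\frac{m^3}{35}.
\]
It follows that
\[
\frac{8D_m\sin^2(\pi/(m-1))}{4m-10}<\frac{8\pi^2}{35}\cdot\frac{m^2}{(m-1)^2}\cdot\frac m{4m-10}.
\]
The right-hand side decreases with $m$ and is less than $0.99$ for $m=9$. Table~\ref{tab:small} covers $5\leq m\leq8$.
\end{proof}

\subsection{Verifying the bound on $C_m$}

\begin{lemma}\label{lem:C}
For $m\geq6$ we have $C_m<\frac85(m-2)$.
\end{lemma}
\begin{proof}
Let $\varphi(t):=t^2/\sin^2t$, with $\varphi(0):=1$. On $(-\pi,\pi)$ this is an even power series with nonnegative coefficients, so it is convex there and increasing for $t\geq0$. Since $1\leq r_n\leq\varphi(\pi|n|/m)$, we have
\[
C_m+1\leq\sum_{-m/2<n\leq m/2}\varphi(\pi n/m).
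\]
By convexity, each term with $n\neq m/2$ is at most the mean of $\varphi$ over the interval of length $\pi/m$ centred at $\pi n/m$. For odd $m$ these intervals tile $[-\pi/2,\pi/2]$, so the sum is at most $2m\ln2$ by~\eqref{eq:integral}. For even $m$ they leave out two end intervals of length $\pi/(2m)$. On these, $\varphi(t)\geq t^2\geq\frac{\pi^2}4(1-\frac1m)^2$, while the term with $n=m/2$ equals $\pi^2/4$. In both cases,
\[
C_m\leq2m\ln2-1+\frac{\pi^2}{2m}.
\]
For $m\geq13$ this is less than $1.387m-0.6$, which is less than $1.6m-3.2$. Table~\ref{tab:small} covers $6\leq m\leq12$.
\end{proof}

\end{document}
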